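# One Line in Weight Space: A Short Proof of the TRACER Finetuning Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Asadollahzadeh et al. (2026) support their finetuning method TRACER with two theorems about a least-squares model of contrastive learning. One gives the limits of gradient descent under three regularizers. The other shows that distilling from a weighted moving average (WMA) teacher removes the bias of a fixed teacher. We give a shorter, self-contained proof of both, for data of any rank. On the line through the pretrained and directly finetuned weights, a round of distillation with strength $\lambda$ sends the student to $\lambda/(1+\lambda)$ times the teacher's coordinate. Direct finetuning and static distillation are two instances of this rule, and bias-free convergence is a scalar induction. The $L_2$ case takes one factorization.

## 1. Introduction

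Finetuning a model such as CLIP (Radford et al., 2021) can erase knowledge gained in pretraining. Common remedies penalize movement of the weights (Li et al., 2018), penalize disagreement with a teacher, or interpolate the weights after training (Wortsman et al., 2022). Asadollahzadeh et al. (2026), cited below as TRACER, compare the two penalties for linear encoders. Their main results are a set of closed-form solutions (their Theorem 3.2, restated as C.2) and bias-free convergence under a WMA teacher (their Theorem 3.4, stated in full as C.8).

Their argument starts from a lemma on positive semidefinite operators on a matrix space, proved by separating range from null space and applying the Banach fixed-point theorem. Two objectives are put into that form, and for each they check a range condition, identify a null space and evaluate an operator pseudoinverse. The moving teacher then requires a single-step proposition and a pair of projected matrix recursions.

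That machinery handles arbitrary teachers and starting points. However, *every teacher and starting point that occurs in the two theorems lies on one fixed line*. On this line the limit of a round can be read from the gradient, and a weight matrix is described by one number.

Our contributions are as follows. **(i)** We prove both theorems from one short lemma about this line and a direct check of the $L_2$ case. **(ii)** The proof gives every student and teacher explicitly as an interpolation of two fixed models. **(iii)** We verify the condition on the averaging weights for continuous and Beta kernels, a step that TRACER treats informally.

## 2. Related Work

TRACER adopts the setting of Yang et al. (2024). As we recall it, that work contains vector versions of the three closed forms; we have not compared its proof with ours. Gradient descent on least squares is the iteration of Landweber (1951), and the eigenvector check in our lemma is the classical one. Shachaf et al. (2021) use the resulting limit to study finetuning.

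For squared loss, distillation is regression on mixed labels. Borup and Andersen (2021) use this fact to analyze repeated distillation in kernel ridge regression, extending Mobahi et al. (2020). Closest to our viewpoint, they and Dang et al. (2026) observe that the student of a given round moves along a line as the mixing weight varies. In their setting the line generally changes from round to round. We use the fact that, without a ridge term, one line serves for all rounds and is also preserved by averaging. It is the interpolation path of WiSE-FT (Wortsman et al., 2022). Beta-weighted averages of a finetuning trajectory appear earlier in Shu et al. (2023).

## 3. Theoretical Analysis

This section states the results. Complete proofs are in Appendix A.

### 3.1 Problem Setting and Preliminaries

**Objective.** Let $X\in\mathbb R^{d\times n}$ hold the image features, and let $W^0\in\mathbb R^{p\times d}$ be the pretrained image encoder. The task loss is $\frac12\|WX-Y\|_F^2$. TRACER builds the target $Y\in\mathbb R^{p\times n}$ from a frozen text encoder. Here $X$, $Y$ and $W^0$ are arbitrary. Distillation from a teacher $Z$ with strength $\lambda\ge0$ uses the loss

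$$
\mathcal L_Z(W)=\tfrac12\|WX-Y\|_F^2+\tfrac\lambda2\|WX-ZX\|_F^2 .
$$

**Notation.** Write $^+$ for the Moore–Penrose pseudoinverse and $P$ for the orthogonal projector onto the *task subspace* $\operatorname{range}(X)$. Set

$$
C=XX^\top,\qquad W^\star=YX^\top C^+,\qquad a=\frac{\lambda}{1+\lambda}.
$$

The matrix $W^\star$ is TRACER's minimum-norm task solution. Since $C$ is symmetric and has the same range as $X$, we have $P=C^+C=CC^+$ and $W^\star P=W^\star$.

**Step size.** Each run of gradient descent uses a constant step $\gamma>0$ with $\gamma\|H\|_2<2$. Here $H=C$ for direct finetuning, $H=C+\lambda I$ for $L_2$ regularization, and $H=(1+\lambda)C$ for distillation. This is the whole range allowed in TRACER's analysis.

### 3.2 Loss Reformulation via the Finetuning Line

**Definition 3.1 (Finetuning Line).** Let

$$
W_{\rm FT}=W^0(I-P)+W^\star,\qquad D=W^0-W_{\rm FT}=W^0P-W^\star .
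$$

The point with *coordinate* $q\in\mathbb R$ is $W(q)=W_{\rm FT}+qD$. In particular, $W(1)=W^0$ and $W(0)=W_{\rm FT}$.

Because $(I-P)C=0$, $X^\top P=X^\top$ and $W^\star P=W^\star$, we have

$$
W_{\rm FT}\,C=YX^\top,\qquad DP=D. \tag{1}
$$

**Lemma 3.2 (Distillation Scales the Coordinate).** *For all $\lambda\ge0$ and $q,r\in\mathbb R$, gradient descent on $\mathcal L_{W(q)}$ started at $W(r)$ converges to $W(aq)$.*

The reason is that, by (1), the gradient factors as $(1+\lambda)(W-W(aq))\,C$ (§A.1).

### 3.3 Closed-Form Solutions

**Theorem 3.3 (Finetuning Solutions; TRACER Theorems 3.2 and C.2).** *Let $\lambda>0$. Started at $W^0$, gradient descent on $\frac12\|WX-Y\|_F^2+\mathcal R(W)$ has the following limits.*

1. **Direct finetuning**, $\mathcal R=0$:
$$W_{\rm FT}=W^0(I-P)+YX^\top(XX^\top)^+ .$$
2. **$L_2$ regularization**, $\mathcal R=\frac\lambda2\|W-W^0\|_F^2$:
$$W_{L_2}=(YX^\top+\lambda W^0)(XX^\top+\lambda I)^{-1}.$$
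3. **Static self-distillation**, $\mathcal R=\frac\lambda2\|WX-W^0X\|_F^2$:
$$W_{\rm SD}=W^0\Big(I-\frac{P}{1+\lambda}\Big)+\frac1{1+\lambda}YX^\top(XX^\top)^+ .$$

**Geometric interpretation.** Both direct finetuning and static distillation start at coordinate $1$. The first ends at $0$ and the second at $a$, so the bias of a fixed teacher is $aD$.

### 3.4 Dynamic Self-Distillation with a WMA Teacher

**Definition 3.4 (WMA Scheme; TRACER Definitions C.3 and C.4).** Fix $\lambda>0$ and weights $\omega_t\in[0,1]$, and let $Z^0=W^0$. In round $t\ge1$, the student $W^t$ is the limit of gradient descent on $\mathcal L_{Z^{t-1}}$ started at $W^{t-1}$. The teacher then becomes

$$
Z^t=(1-\omega_t)Z^{t-1}+\omega_tW^t .
$$

**Theorem 3.5 (Bias-Free Convergence; TRACER Theorems 3.4 and C.8).** *Let $q_t=\prod_{k=1}^t\big(1-\frac{\omega_k}{1+\lambda}\big)$, with $q_0=1$. Every round converges, and for $t\ge1$,*

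$$
W^t=W(aq_{t-1}),\qquad Z^t=W(q_t). \tag{2}
$$

*Writing $E^t=(Z^t-W^\star)P$, we have:*

- **(i) Teacher contraction.** $E^t=\big(1-\frac{\omega_t}{1+\lambda}\big)E^{t-1}$.
- **(ii) Student tracking.** $(W^t-W^\star)P=aE^{t-1}$.
- **(iii) Convergence.** *If $\sum_t\omega_t=\infty$, then $Z^tP$ and $W^tP$ both tend to $W^\star=W^\star P$.*
- **(iv) Orthogonal preservation.** $W^t(I-P)=Z^t(I-P)=W^0(I-P)$.

**Why the proof is shorter.** The usual alternative to TRACER's argument is to mix the labels and invoke the general formula for the limit of gradient descent. That route must still derive the formula for an arbitrary start and target, and then split the resulting matrix recursion into two subspaces. We need neither step. Our lemma uses only the limit $D(I-\eta C)^k\to0$ for the single matrix $D$. This expression is the error of direct finetuning with step $\eta$, so any proof of Theorem 3.3(1) must establish that limit. After it, the distillation claims require only arithmetic on coordinates.

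**Kernel weights.** TRACER fixes a horizon $T$, a kernel $\kappa\ge0$ and offsets $c_1,c_2$, and for $t\le T$ uses

$$
\tau_t=\frac{t+c_1}{T+c_2},\qquad \omega_t=\frac{\kappa(\tau_t)}{\sum_{j=0}^t\kappa(\tau_j)} . \tag{3}
$$

Its requirement $\tau_t\in(0,1)$ means $0<c_1<c_2$. We read $0/0$ as $0$. These weights depend on $T$ and stop at round $T$, so convergence refers to the final models as $T\to\infty$. The next result covers every Beta density and every nonzero continuous kernel on $[0,1]$, the two classes that TRACER names.

**Proposition 3.6 (Convergence for Kernel Weights).** *Let $\kappa:(0,1)\to[0,\infty)$ be continuous and not identically zero. Suppose that $\kappa(\tau)\le M(\tau(1-\tau))^{\beta-1}$ for some $M>0$ and $\beta\in(0,1]$. For the weights (3), as $T\to\infty$ we have $\sum_{t=1}^T\omega_t\to\infty$, and both $Z^TP$ and $W^TP$ tend to $W^\star$.*

**Persistent regularization.** By (2), the student's coordinates $1,aq_0,aq_1,\dots$ are nonincreasing. TRACER's auxiliary Theorem C.6 *assumes* monotone motion along a single direction, and we see that this always holds in the scheme of Definition 3.4. Formula (2) also gives the exact teacher–student gap,

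$$
Z^t-W^t=\frac{(1-\omega_t)\,q_{t-1}}{1+\lambda}\,D ,
$$

which is nonzero whenever $D\neq0$ and $\omega_t<1$.

## 4. Conclusion

In TRACER's least-squares model, the outputs of direct finetuning, static distillation and WMA distillation all lie on one line, at coordinates $0$, $a$ and $aq_{t-1}$. Working in this coordinate proves both main theorems without an operator lemma or a recursion on projected matrices.

**Limitations and Scope.** The two theorems are due to Asadollahzadeh et al. Our contribution is the proof, the explicit form (2) and Proposition 3.6. As in their analysis, the encoder is linear, the loss is a least-squares surrogate, and each round runs to convergence. We make no claim about the nonlinear algorithm used in their experiments.

## Appendix A. Additional Theoretical Details

Sections A.1–A.3 prove both theorems. Section A.4 treats the kernel weights.

### A.1 The Finetuning Line: Proof of Lemma 3.2

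By (1), $YX^\top=W_{\rm FT}C$, so

$$
\nabla\mathcal L_{W(q)}(W)=(W-W_{\rm FT})C+\lambda(W-W_{\rm FT}-qD)C=(1+\lambda)\big(W-W(aq)\big)C .
$$

Put $\eta=\gamma(1+\lambda)$. The iterates $V_k$, started at $V_0=W(r)$, therefore satisfy

$$
V_k-W(aq)=(r-aq)\,D(I-\eta C)^k .
$$

If $Cu=su$ with $u\ne0$, then $D(I-\eta C)^ku=(1-\eta s)^kDu$. For $s>0$ this tends to zero, because $0<\eta s<2$. For $s=0$ it equals zero, because $Du=DPu=DC^+Cu=0$. The eigenvectors of $C$ span $\mathbb R^d$, so $V_k\to W(aq)$. ∎

### A.2 Closed-Form Solutions: Proof of Theorem 3.3

**Direct finetuning and self-distillation.** The teacher and the starting point are both $W^0=W(1)$. By Lemma 3.2, the limit is

$$
W(a)=W^0-\frac{1}{1+\lambda}\,(W^0P-W^\star).
$$

This is $W_{\rm SD}$ for $\lambda>0$ and $W_{\rm FT}$ for $\lambda=0$.

**$L_2$ regularization.** The gradient is

$$
W(C+\lambda I)-(YX^\top+\lambda W^0)=(W-W_{L_2})(C+\lambda I).
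$$

Each step multiplies $W-W_{L_2}$ by the symmetric matrix $I-\gamma(C+\lambda I)$. Its eigenvalues lie in $(-1,1)$, so the iterates converge to $W_{L_2}$. ∎

### A.3 Dynamic Self-Distillation: Proof of Theorem 3.5

Initially $W^0=Z^0=W(q_0)$. Suppose that $W^{t-1}$ lies on the line and $Z^{t-1}=W(q_{t-1})$. Lemma 3.2 gives $W^t=W(aq_{t-1})$. Then $Z^t$ lies on the line, with coordinate

$$
(1-\omega_t)q_{t-1}+\omega_t\,aq_{t-1}=\Big(1-\frac{\omega_t}{1+\lambda}\Big)q_{t-1}=q_t .
$$

This proves (2) by induction.

Since $W(q)=W^0(I-P)+W^\star+qD$, $W^\star P=W^\star$ and $DP=D$, we have

$$
(W(q)-W^\star)P=qD,\qquad W(q)(I-P)=W^0(I-P). \tag{4}
$$

Substituting (2) gives (i), (ii) and (iv). It also gives (iii), because $1-x\le e^{-x}$ implies

$$
0\le q_t\le\exp\Big(-\frac1{1+\lambda}\sum_{k=1}^t\omega_k\Big). \tag{5}
$$

∎

### A.4 Kernel Weights: Proof of Proposition 3.6

We group the rounds into blocks over which the accumulated kernel mass doubles, as in the classical proof of the Abel–Dini theorem.

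**Step 1: Riemann sums.** Let $h=1/(T+c_2)$. For $x\in(0,1]$, put

$$
A_T(x)=h\sum_{0\le t\le T,\ \tau_t\le x}\kappa(\tau_t),\qquad K(x)=\int_0^x\kappa<\infty .
$$

We claim that $A_T(x)\to K(x)$. Fix $\delta\in(0,\frac12)$. On $[\delta,1-\delta]$ the Riemann sums converge, because $\kappa$ is continuous. The grid points have distances $(j+c)h$, $j\ge0$, from an endpoint, where $c=c_1$ at $0$ and $c=c_2-c_1$ at $1$. Those within $\delta$ of that endpoint contribute at most

$$
2Mh\sum_{j\ge0,\ (j+c)h\le\delta}\big((j+c)h\big)^{\beta-1}\le 2M\big(c^{\beta-1}h^\beta+\delta^\beta/\beta\big),
$$

where the terms with $j\ge1$ are compared with $\int_0^\delta y^{\beta-1}dy$. Letting $T\to\infty$ and then $\delta\to0$ proves the claim.

**Step 2: Doubling blocks.** Fix $m\ge1$. The function $K$ is continuous and nondecreasing, with $K(0)=0<K(1)$. Choose $1=x_0>x_1>\dots>x_m>0$ with $K(x_j)=2^{-j}K(1)$. For large $T$ we have $\tau_0\le x_m$ and $A_T(x_m)>0$. If $x_{j+1}<\tau_t\le x_j$, then

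$$
\omega_t=\frac{h\kappa(\tau_t)}{A_T(\tau_t)}\ge\frac{h\kappa(\tau_t)}{A_T(x_j)} .
$$

Summing over the $m$ blocks gives

$$
\sum_{t=1}^T\omega_t\ \ge\ \sum_{j=0}^{m-1}\Big(1-\frac{A_T(x_{j+1})}{A_T(x_j)}\Big)\ \longrightarrow\ \frac m2 .
$$

Since $m$ is arbitrary, $\sum_{t=1}^T\omega_t\to\infty$. By (5), $q_T\to0$. Also $0\le aq_{T-1}\le q_T$, because $\omega_T\le1$. Equations (2) and (4) now give $Z^TP\to W^\star$ and $W^TP\to W^\star$. ∎
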